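# Cutting planes save one dimension in bimatrix games with a fixed number of rows

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A=(a_1,\dots,a_m)$ and $B=(b_1,\dots,b_m)$ be the $d\times m$ payoff matrices of a game, and let $X,Y$ be the simplices of mixed strategies. The equilibria are the optimal solutions of the nonconvex programming problem [2]

$$R(x,y)=\max_i e_i^*Ay+\max_j x^*b_j-x^*(A+B)y\to\min \tag{1.1}$$

subject to $x\in X$, $y\in Y$. Here $*$ denotes transposition. By Nash's theorem the minimum is $0$. A pair with $R\le\varepsilon$ is called an $\varepsilon$-equilibrium.

Forgó [1] used cuts to shorten the "full description method", which lists all vertices of a polytope. He observed that reaching an optimum was much cheaper than proving it optimal. He therefore expected cuts to do well when an existence theorem makes the proof unnecessary, and he named bimatrix games as an example. Our purpose is to measure this advantage.

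For fixed $d$, the best worst-case bound we know for finding one equilibrium is still that of the full description method, namely $O(m\log m+m^{\lfloor d/2\rfloor})$ (see [3], [4]). An exponent independent of $d$ is known when the row player's payoffs take boundedly many values [5]. If $A+B$ has rank $r$, an $\varepsilon$-equilibrium can be obtained from a number of convex programs of order $\varepsilon^{-r/2}$ (see [6], [7]). Rank one is solvable exactly in polynomial time [8].

We prove the following.

- For fixed $d\ge3$, a cutting plane method finds an exact equilibrium in $O(m\log m+m^{\lfloor (d-1)/2\rfloor})$ expected operations. Thus $4\times m$ games take $O(m\log m)$ operations instead of $O(m^2)$, and a factor $m$ is saved for every larger even $d$. For odd $d$ the exponent is unchanged.
- For even $d$, this exponent is optimal among deterministic methods that rely only on the underlying parity argument.
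- For fixed rank $r\ge2$ and payoffs in $[0,1]$, it is enough to solve $O(\varepsilon^{-(r-1)/2})$ convex programs.
- For fixed $d\ge3$ and payoffs in $[0,1]$, suppose that columns are generated by a best response oracle. Then the worst-case number of calls needed for an $\varepsilon$-equilibrium is of order $\varepsilon^{1-d/2}$, up to a logarithmic factor.
- Under an exponential time hypothesis for PPAD, stated in Section 7, the exponent of every exact algorithm grows linearly with $d$.

Several ideas are borrowed. The parity argument is that of Lemke and Howson [9] and Scarf [10]. Bisection guided by a boundary count is used for fixed points in [11] and [12]. Its combination with deletion of constraints is modelled on the ham-sandwich algorithm of [13]. Section 5 extends the one-parameter search of [8]. Section 7 uses the vector fields of [11], the averaging and game gadgets of [14], [15], and grouping of variables as in [16].

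In Sections 2–6, constants may depend on $d$ or $r$, and arithmetic operations on real numbers have unit cost.

## 2. Counting equilibria modulo 2

Adding a constant, we may assume that all payoffs are positive. Consider the polytope

$$L=\{x\in E^d\mid x\ge0,\ x^*b_j\le1\quad(j=1,\dots,m)\}. \tag{2.1}$$

Give the constraint $x_i\ge0$ the *label* $e_i$, and the constraint $x^*b_j\le1$ the label $a_j$. Put $q=(1,\dots,1)^*$.

To exclude degeneracy, add a separate positive infinitesimal to each component of $q$ and to each right hand side $1$ in (2.1). Every cut will receive a further infinitesimal on its right hand side. Each new infinitesimal is smaller than all powers of the earlier ones. This has two effects:

- $q$ is not in the span of $d-1$ labels.
- No $d+1$ of the hyperplanes belonging to constraints and cuts have a common point.

Every comparison we make is the sign of a polynomial of bounded degree in boundedly many data and infinitesimals. It therefore costs $O(1)$ operations.

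Call a family of $d$ labels *balanced* if $q$ is a nonnegative combination of them. A vertex of $L$ is balanced if the labels of its $d$ tight constraints are. The origin is balanced.

**Lemma 1.** Any other balanced vertex yields an exact equilibrium of the original game.

*Proof.* Write $q=Ay+s$, where $y,s\ge0$ are supported on the tight constraints of the vertex $x$. The linear systems defining $x$ and $(y,s)$ are nonsingular, and only their right hand sides contain infinitesimals. Set these infinitesimals to zero.

Then $x^*b_j\le1$, with equality if $y_j>0$. Also $e_i^*Ay\le1$, with equality if $x_i>0$. Some column constraint is tight, so $x\ne0$, and hence $y\ne0$. Normalizing $x$ and $y$ gives an equilibrium. ∎

Call an edge of $L$ *marked* if its $d-1$ labels, together with an extra copy of $e_1$, are balanced.

**Lemma 2.** A vertex is balanced if and only if it meets an odd number of marked edges. If $G$ is an intersection of cuts, then the number of balanced vertices in $G$ has the same parity as the number of points where marked edges cross the boundary of $G$.

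*Proof.* Let $c_1,\dots,c_d$ be the labels at a vertex, and put $c_0=e_1$. The set

$$\Big\{\lambda\ge0\ \Big|\ \sum_{i=0}^d\lambda_ic_i=q\Big\}$$

is bounded, because the labels are nonnegative and nonzero. Each of its points has at least $d$ positive components. If it is nonempty, the labels span $E^d$, so it is a segment with exactly one zero component at each end. Hence either none or two of the $d$-element subfamilies are balanced. This is the first assertion.

For the second, intersect the marked edges with $G$ and count the ends of the resulting segments. ∎

The crossing points are vertices of $L\cap G$ that lie on a cut. They can therefore be found by listing the vertices of polytopes of dimension $d-1$.

## 3. A cutting plane method for exact equilibria

Call a region *odd* if it contains an odd number of balanced vertices other than the origin. We maintain an odd region $G$ and a list $J$ of constraints of $L$. Every constraint outside $J$ holds strictly on $G$.

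We use two standard randomized subroutines [4], [17]. Both need only comparisons of the kind described in Section 2.

**(A)** The vertices of a polytope given by $n$ inequalities in a fixed dimension $D$ can be listed in $O(n\log n+n^{\lfloor D/2\rfloor})$ expected operations.

**(B)** Given $n$ hyperplanes, a simplex can be divided into $O(1)$ simplices, the interior of each meeting at most $n/4$ of the hyperplanes. This takes $O(n)$ expected operations: triangulate the arrangement of a random sample of bounded size, and repeat if necessary.

The procedure is as follows.

**Step 0.** Choose a simplex $S$ containing $L$ in its interior. Put $G=S$, and let $J$ contain all constraints. By Lemma 2, $G$ is odd.

**Step $t$.** If $|J|\le4d(d+1)$, examine all vertices defined by $J$. Output a balanced vertex of $L$ in $G$ other than the origin, and stop. Otherwise:

a) Divide $S$ by (B), using the hyperplanes of $J$.

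b) Take in turn each hyperplane spanned by a facet of one of the resulting simplices, and shift it by a new infinitesimal. It divides $G$ into two parts, possibly one empty, of which exactly one is odd. Find that part by Lemma 2 and (A), and cut off the other.

c) Let $G'$ be the part of $S$ that satisfies the cuts made in this step. Delete from $J$ every constraint whose hyperplane misses $G'$. Go to Step $t+1$.

**Theorem 1.** Let $d\ge3$ be fixed. The procedure finds an exact equilibrium of every $d\times m$ game. It makes $O(\log m)$ cuts, and its expected number of operations is

$$O\big(m\log m+m^{\lfloor (d-1)/2\rfloor}\big).$$

*Proof.* The region $G$ stays odd, so $G'\supset G$ contains a point of $L$. Each deleted constraint therefore holds strictly on $G'$. The output is correct by Lemma 1.

We show that each step halves $J$. Let $G'_0$ be defined like $G'$, but without the new shifts. Take a point in its relative interior, and a simplex $\Delta$ of the subdivision containing this point. The set $G'_0$ lies weakly on one side of every facet hyperplane of $\Delta$. It follows that $G'_0\subset\Delta$.

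By compactness, a hyperplane that misses $\Delta$ also misses $G'$ when the shifts are sufficiently small. A hyperplane that meets $\Delta$ either meets its interior or contains one of its $d+1$ vertices. Each point lies on at most $d$ hyperplanes of $J$. Hence at most

$$|J|/4+d(d+1)\le|J|/2$$

constraints remain.

There are consequently $O(\log m)$ steps, each making $O(1)$ cuts. In Step $t$, a parity is computed from $O(t)$ polytopes of dimension $d-1$, one for each cut made so far. Each is given by $O(2^{-t}m+t)$ inequalities. Put $V(n)=n\log n+n^{\lfloor(d-1)/2\rfloor}$. The expected total cost is

$$O\Big(\sum_{t\le O(\log m)}t\,V(2^{-t}m+t)\Big)=O(V(m)).\qquad ∎$$

**Remarks**

1. A cut may remove many equilibria. It only has to preserve one, and this is where the existence theorem is used.
2. For $d=4$ the polytope $L$ can have order $m^2$ vertices, whereas each section has $O(m)$. The running time is then within a logarithmic factor of the input size.

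## 4. The limit of the parity argument

Consider the following abstract problem. We are given a simple $d$-polytope with at most $m+d$ facets, and one of its vertices $O$. An unknown set of edges is marked, and $O$ meets an odd number of them. A *test* reveals whether a chosen edge is marked. We must find another vertex that meets an odd number of marked edges.

**Theorem 2.** Let $d\ge4$ be fixed and even. The worst-case number of tests needed by a deterministic method is $\Theta(m^{d/2-1})$. Confirming that a given solution is the only one requires $\Theta(m^{d/2})$ tests in the worst case.

*Proof.* The procedure of Section 3 applies, with the subdivisions chosen deterministically. It makes $O(1)$ tests per listed vertex, hence $O(m^{d/2-1})$ in all. Testing every edge takes $O(m^{d/2})$ tests.

For the lower bounds, put $k=d/2$ and $N=\lfloor(m+d)/k\rfloor$. Take the product of $k$ polygons with $N$ sides each. Its graph is a product of $k$ cycles.

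Join every ordered pair of vertices by correcting the coordinates one after another. Each edge lies on at most $N^{k+1}$ of these $N^{2k}$ routes. Thus, after fewer than $N^{k-1}/2$ tests, more than half of the routes consist of untested edges. The graph of untested edges then has a *large* component, containing more than half of the vertices.

Define the charge of a component as the number of ends in it of edges already declared marked, plus one if it contains $O$. An adversary can keep the large component's charge odd and all other charges even. If a test does not split a component, it answers "unmarked". If the test splits a component, it chooses the answer that gives even charge to a part that is not large.

In a connected graph, every vertex set of even size is the set of odd-degree vertices of some subgraph. Hence, for any $v\ne O$ in the large component, the answers extend to a marking whose only solution is $v$. The method therefore cannot stop.

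Finally, suppose that $v$ is the only solution. Changing the status of an edge disjoint from $O$ and $v$ creates two more solutions. All $\Omega(N^k)$ such edges must be tested to confirm uniqueness. ∎

**Remark.** These markings need not come from games. Theorem 2 limits only methods whose correctness rests on Lemma 2 alone. Sections 6 and 7 give lower bounds for actual games.

## 5. Approximate equilibria

Let the payoffs lie in $[0,1]$, and let $0<\varepsilon<1/2$. Suppose that on $X\times Y$ we have

$$x^*(A+B)y=u(x)^*v(y)+l(y), \tag{5.1}$$

where $l$ is linear and $u,v$ are linear maps with values in $[-2,2]^r$. We need two cases.

- If $A+B$ has rank $r$, choose an $r\times r$ submatrix with largest absolute determinant. Let $v(y)$ consist of the corresponding components of $(A+B)y$. Cramer's rule gives (5.1) with $l=0$.
- In any $d\times m$ game we may take $r=d-1$. Put $u(x)=(x_1,\dots,x_{d-1})^*$ and $v_i(y)=(e_i-e_d)^*(A+B)y$.

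Write $g(x)=\max_jx^*b_j$, $u=u(x)$ and $u'=u(x')$. For $z\in E^r$ define

$$H(x,y,z)=g(x)+\max_{x'\in X}\{-x'^*By+(u'-u)^*(z-u)\}. \tag{5.2}$$

We also use the convex quadratic program

$$g(x)+\tfrac12|u(x)-z|^2\to\min\quad\text{subject to }x\in X. \tag{5.3}$$

**Lemma 3.**

(i) $R(x,y)=H(x,y,u(x)+v(y))$.

(ii) $H(x,y,z)+|z|^2/4$ is jointly convex.

(iii) If $x$ solves (5.3) and $y\in Y$ is its vector of multipliers, then $H(x,y,z)\le0$.

*Proof.* By (5.1),

$$(x'-x)^*Ay=-(x'-x)^*By+(u'-u)^*v(y),$$

which gives (i). The function in (ii) equals

$$g(x)+\max_{x'}\{-x'^*By+u'^*(z-u)\}+|u-z/2|^2,$$

and each term is convex. For (iii), the optimality conditions are $g(x)=x^*By$ and $(x'-x)^*By+(u'-u)^*(u-z)\ge0$ for all $x'\in X$. ∎

A *best response oracle* receives $x\in X$ and returns a column $j$ maximizing $x^*b_j$, together with $a_j$ and $b_j$. Each call supplies one cutting plane for the epigraph of $g$.

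**Theorem 3.** Let the payoffs lie in $[0,1]$.

(a) If $A+B$ has fixed rank $r\ge2$, an $\varepsilon$-equilibrium can be found by solving $O(\varepsilon^{-(r-1)/2})$ programs (5.3).

(b) If $d\ge3$ is fixed, an $\varepsilon$-equilibrium can be found with $O(\varepsilon^{1-d/2}\log(1/\varepsilon))$ oracle calls, however large $m$ is.

*Proof.* It suffices to obtain $R=O(\varepsilon)$. Divide $[-5,5]^r$ into a grid with $N=\lceil10/\sqrt\varepsilon\rceil$ intervals per side, and triangulate its cells in the standard way. For each grid point $z$, fix a pair $(x_z,y_z)$ with

$$H(x_z,y_z,z)\le\varepsilon. \tag{5.4}$$

This pair is computed only when it is needed. Let $\varphi$ be the piecewise linear interpolation of $z-u(x_z)-v(y_z)$.

Suppose that $\varphi(\bar z)=0$, where $\bar z=\sum\lambda_zz$ is a convex combination of the vertices of one simplex. Put $\bar x=\sum\lambda_zx_z$ and $\bar y=\sum\lambda_zy_z$. Then $\bar z=u(\bar x)+v(\bar y)$. Lemma 3 and Jensen's inequality give

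$$R(\bar x,\bar y)\le\varepsilon+\tfrac14\sum\lambda_z|z-\bar z|^2\le(1+r/4)\varepsilon .$$

To find such a zero, use the degree of $\varphi$ modulo 2 at a generic infinitesimal point $o$. On a box of grid cells, this degree is the parity of the number of boundary simplices whose images meet a generic ray from $o$. It depends only on boundary values, and it is additive when the box is divided.

On the whole cube the degree is odd, since $\varphi$ differs from the identity by at most $4$ in each coordinate. Repeatedly halve a longest side, as evenly as the grid allows, and keep the part of odd degree. The last cell contains a zero. The boundary sizes decrease geometrically, so only $O(N^{r-1})$ grid points are used. Together with Lemma 3(iii), this proves (a).

For (b), take $r=d-1$. We must obtain (5.4) with $O(\log(1/\varepsilon))$ calls. Put $\psi(x)=|u(x)-z|^2/2$. The centre of gravity method [18] minimizes $g+\psi$ to accuracy $\eta$ with $O(\log(1/\eta))$ calls. Let $x$ be its best query point, and let $g_0$ be the maximum over the returned columns only.

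The same run is a valid run for $g_0+\psi$. Consequently

$$g(x)+\psi(x)\le\min_X(g_0+\psi)+\eta=\min_{x'\in X}\{x'^*By+\psi(x')\}+\eta,$$

where $y$ is the multiplier vector of the problem restricted to the returned columns. No further calls are needed to compute $y$.

It follows that $g(x)-x^*By\le\eta$, and that $x$ minimizes $x^*By+\psi(x)$ to accuracy $\eta$. Comparing $x$ with $x+\sqrt\eta\,(x'-x)$ gives

$$(x-x')^*By+(u'-u)^*(z-u)\le\sqrt\eta\,\big(1+\tfrac12|u'-u|^2\big).$$

Hence $H(x,y,z)\le O(\sqrt\eta)$. Take $\eta$ to be a small multiple of $\varepsilon^2$. ∎

## 6. A lower bound for the number of cuts

We use the following theorem of Chen and Teng [19]. Let $f$ map $\{0,\dots,N\}^r$ into $\{0,\pm e_1,\dots,\pm e_r\}$. Suppose that $p+f(p)$ always belongs to the grid, and that $f$ never takes opposite nonzero values at two corners of one cell. Then $f$ has a zero. For fixed $r\ge2$, every randomized algorithm needs $\Omega(N^{r-1})$ expected evaluations to find one in the worst case.

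**Theorem 4.** Let $d\ge3$ be fixed. Suppose that an algorithm sees a game with $d$ rows and payoffs in $[0,1]$ only through a best response oracle. If it finds an $\varepsilon$-equilibrium with probability at least $2/3$, then it needs $\Omega(\varepsilon^{1-d/2})$ calls in the worst case.

*Proof.* Put $r=d-1$ and $h=1/(4rN)$. Index the columns by the points $p$ of the grid of mesh $h$ in $[0,1]^r$. Place a function $f$ as above on the subgrid in $[1/(4r),1/(2r)]^r$.

Outside this subgrid, take the first coordinate $i$ that is out of range. Put $f(p)=e_i$ if it is too small, and $f(p)=-e_i$ if it is too large. The extension has no new zeros, and it still takes no opposite values on a cell.

Write $u=(x_1,\dots,x_r)^*$. Define the columns by

$$x^*a_p=u^*f(p),\qquad x^*b_p=2u^*p-|p|^2=|u|^2-|u-p|^2 .$$

Rescaling the payoffs into $[0,1]$ changes $R$ only by a constant factor. A best response is a grid point nearest to $u$, so one oracle call requires at most one evaluation of $f$.

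Let $c=1/(100r)$, and suppose that $R(x,y)\le ch^2$. Take a cell containing $u$. We claim that one of its corners is a zero of $f$.

Any column that is not a corner loses at least $3h^2/4$ against a best response. Such columns therefore have total weight at most $2c$ in $y$. Put

$$w=\sum_{p\text{ a corner}}y_pf(p).$$

If no corner is a zero, then $|w|_1\ge1/2$, because the terms cannot cancel.

By the boundary condition on $f$, the inequality $w_i>0$ implies $u_i\le1/(2r)$. Likewise $w_i<0$ implies $u_i\ge1/(4r)$. Therefore

$$\max(0,w_1,\dots,w_r)-u^*w\ge\frac{|w|_1}{4r}\ge\frac1{8r}.$$

Including the other columns changes the left side by at most $4c$. The row player can thus gain more than $ch^2$, a contradiction.

An equilibrium of this accuracy consequently reveals a zero after $2^r$ further evaluations. Unsuccessful runs can be detected and repeated. Taking $N$ of order $\varepsilon^{-1/2}$ and applying [19] proves the theorem. ∎

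**Remark.** In this example, omitting a column with $\sum p_i\le1$ lowers $g$ by $h^2$ at $u=p$. Describing $g$ to accuracy $\varepsilon$ by its cuts therefore requires order $\varepsilon^{-(d-1)/2}$ columns. Theorems 3 and 4 show that finding an equilibrium saves exactly one dimension, up to the logarithm.

## 7. Games with a growing number of rows

In this section constants are absolute and time is measured in bit operations.

An instance of END OF THE LINE consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$, with gates of fan-in at most two and total size $s\ge n$. There is an arc $v\to w$ when $v\ne w$, $S(v)=w$ and $P(w)=v$. The node $0$ has an outgoing arc and no incoming arc. We must find another node that meets exactly one arc.

**Theorem 5.** There is a constant $C$ with the following property. Given such an instance and an integer $1\le k\le s$, one can construct a game with

$$d\le Ck,\qquad m\le k\,2^{Cs/k},$$

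such that every exact equilibrium yields a solution in polynomial time. The payoffs are rational, with bit length polynomial in $s$. The construction takes time polynomial in $s$ and $2^{s/k}$.

For the proof we need two lemmas. The first shows that two rows suffice to represent a function table of any length.

**Lemma 4.** Consider the system

$$t_i=\sum_{j=1}^Kf_{ij}(t_j)\qquad(i=1,\dots,K), \tag{7.1}$$

where the $f_{ij}$ are bounded, continuous, piecewise linear functions with rational data. Suppose that at most $N-2$ breakpoints occur for each $j$. Then one can construct in polynomial time a $2K\times KN$ game whose every equilibrium yields a solution of (7.1).

*Proof.* Let $|f_{ij}|\le\gamma$. Choose $\omega>2K\gamma$ larger than the absolute value of every breakpoint. For each $j$, extend the breakpoints to a list

$$-\omega=\tau_{j1}<\dots<\tau_{jN}=\omega .$$

Put $\theta_p=(p-1)/(N-1)$ and $W=4K\omega$.

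The rows are $(i,\pm)$ and the columns are $(j,p)$. With $\delta_{ij}$ denoting the Kronecker symbol, the row player receives

$$W\delta_{ij}\pm\big(f_{ij}(\tau_{jp})-\delta_{ij}\tau_{jp}\big).$$

The column player receives $0$ if $i\ne j$. She receives $-1-(1-\theta_p)^2$ in row $(j,+)$, and $-1-\theta_p^2$ in row $(j,-)$.

At an equilibrium, let $x_i$ and $y_i$ be the total weights of block $i$. Put

$$\sigma_i=\sum_{j,p}y_{jp}f_{ij}(\tau_{jp})-\sum_py_{ip}\tau_{ip}.$$

Then $|\sigma_i|\le2\omega$, and row $(i,\pm)$ earns $Wy_i\pm\sigma_i$. Hence $x_i>0$ implies

$$y_i\ge1/K-2\omega/W=1/(2K).$$

If some $x_j$ were zero, the column player would use only blocks with zero row weight. This contradicts the last inequality. Thus every $x_i$ is positive.

Let $\xi_j$ be the share of row $(j,+)$ within its block. Column $(j,p)$ earns

$$-x_j\big(1+(\theta_p-\xi_j)^2+\xi_j(1-\xi_j)\big).$$

Within block $j$, the column player therefore uses only the one or two consecutive values $\theta_p$ nearest to $\xi_j$.

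If $\sigma_i>0$, then $\xi_i=1$, so only $p=N$ is used in block $i$. This gives $\sigma_i\le\gamma-\omega/(2K)<0$, a contradiction. The case $\sigma_i<0$ is symmetric. Hence all $\sigma_i$ vanish, and equality of the row payoffs gives $y_i=1/K$.

Put $t_j=K\sum_py_{jp}\tau_{jp}$. Since each $f_{ij}$ is linear between consecutive breakpoints, the equations $\sigma_i=0$ are exactly (7.1). ∎

**Lemma 5.** There are a box $Z\subset E^4$ with sides $O(2^n)$ and a vector field $F$ on $E^4$ with the following properties. Let $\Pi$ denote projection onto $Z$.

(i) $F$ is bounded and Lipschitz, with absolute constants.

(ii) For an absolute $c>0$, every $z\in Z$ with $|\Pi(z+F(z))-z|<c$ yields a solution of END OF THE LINE.

(iii) For each fixed dyadic mesh and fixed accuracy, a circuit of size $O(s)$ evaluates $F$ to that accuracy at the mesh points of $Z$.

*Proof.* Regard the nodes as integers. Draw an arc $v\to w$ in the three-dimensional lattice along the route

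$$(v,v,0)\to(v,w,0)\to(v,w,1)\to(w,w,1)\to(w,w,0).$$

The lower horizontal segment is determined by $v$, and the upper one by $w$. Since in-degrees and out-degrees are at most one, the routes form disjoint paths and cycles.

Place them in the hyperplane $z_4=0$. Extend the path starting at the origin by the positive $z_4$-axis, directed downwards. Multiply all coordinates by $32$, and round the corners with quarter circles of radius $8$. The remaining path ends correspond precisely to solutions.

A point $z$ at distance $\rho\le3$ from these curves has a unique nearest point $z-\nu$. Let $T$ be the directed unit tangent there. Prescribe for $F$ the values

$$T,\quad-\nu/|\nu|,\quad-T,\quad e_4\qquad\text{at }\rho=0,1,2,3,$$

and interpolate linearly in $\rho$. For $\rho\ge3$ put $F=e_4$.

Unless the nearest point is an end, we have $T\perp\nu$. Also $T_4\le0$. Thus $F$ can vanish only within distance $3$ of an end.

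Write $z'=(z_1,z_2,z_3)$, and let $\hat z'$ be its projection onto $[-1,1]^3$. For $32\le z_4\le48$, interpolate linearly in $z_4$ from the field above to $-(\hat z',1)$. Keep the latter field for $z_4\ge48$. Take

$$Z=[-32,32\cdot2^n]^3\times[-32,64].$$

A fixed point of $z\mapsto\Pi(z+F(z))$ requires $F(z)$ to lie in the normal cone of $Z$ at $z$. Three observations exclude this on the boundary and in the modified region:

- On the boundary with $z_4\le32$, the field is $e_4$.
- If $z_4>32$ and $z'\ne0$, the field has negative inner product with $(z',0)$.
- If $z_4>32$ and $z'=0$, the field is $-e_4$.

So all fixed points lie within distance $3$ of an end.

Up to translation, only finitely many patterns of $F$ and $Z$ occur near a unit lattice cube, independently of the instance. This gives (i). By compactness it also bounds $|\Pi(z+F(z))-z|$ away from zero at distance at least $4$ from the ends. Rounding then gives (ii).

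The pattern near a given point is determined by $O(1)$ evaluations of $S,P$, together with $O(1)$ additions and comparisons of $O(n)$-bit integers. A table of constant size then gives (iii). ∎

*Proof of Theorem 5.* We write an approximation of $z=\Pi(z+F(z))$ in the form (7.1). Choose a small dyadic constant $h$ and a large constant integer $M$. Introduce four variables $t_i$, and let $z_i$ be $t_i$ truncated to the corresponding side of $Z$.

For $l=0,\dots,M-1$, form the four numbers

$$\xi^{(l)}_i=(z_i+32)/h+l/M .$$

Call $l$ *good* if all four fractional parts are at most $1-1/M$. At most four values of $l$ are not good.

First we extract the integer parts. Each consists of $k$ words of $b=O(s/k)$ bits. The leading word is a step function of $\xi_i^{(l)}$. Replace each jump by a linear ramp on the preceding interval of length $1/M$. This gives a continuous function with $O(2^b)$ breakpoints, which is exact for good $l$.

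Subtract the contribution of the leading word, give the remainder a new variable, and repeat. This uses $O(k)$ variables. Every bit of a word is a function of the corresponding variable, with the same breakpoints.

Next we simulate the circuit of Lemma 5(iii), once for each $l$. Order its gates topologically and divide them into at most $k$ consecutive groups of $O(s/k)$ gates. Give each group one variable, intended to be the integer whose bits are the group's external inputs.

Every gate in a group is a function of that integer. Interpolate these functions linearly between integers. The variable of a group is then a weighted sum of functions of earlier variables, as (7.1) requires. Each variable has $2^{O(s/k)}$ breakpoints. All functions are made constant outside their intended ranges.

For good $l$, this computation is exact and approximates $F$ at a mesh point within $O(h)$ of $z$. For other $l$, every simulated bit still lies in $[0,1]$, so the output is bounded by an absolute constant. The average output $\tilde F$ therefore satisfies $|\tilde F-F(z)|<c$, provided the constants and the circuit's accuracy are suitably chosen.

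Close the system with the equations $t_i=z_i+\tilde F_i$. Any solution satisfies $z=\Pi(z+\tilde F)$. Since $\Pi$ does not increase distances, Lemma 5(ii) applies.

The system has $O(k)$ variables, each with $2^{O(s/k)}$ breakpoints, and its data have bit length polynomial in $s$. Lemma 4 completes the proof. ∎

We draw a consequence under the following assumption.

**(H)** There is $\delta>0$ such that END OF THE LINE cannot be solved in time $O(2^{\delta s})$.

This is the linear-exponent form of the exponential time hypothesis for PPAD. It is stronger than the form in [20], which allows a polylogarithmic loss in the exponent.

**Corollary.** Assume (H), and let $\Lambda$ denote the input length. There is $c_0>0$ such that, for every sufficiently large fixed $d$, no algorithm finds an exact equilibrium of all games with $d$ rows in time $O(\Lambda^{c_0d})$. In particular, no algorithm has running time $f(d)\Lambda^{O(1)}$.

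*Proof.* Apply Theorem 5 with $k=\lfloor d/C\rfloor$, and duplicate rows if necessary. Such an algorithm would solve END OF THE LINE in time

$$s^{O(d)}\big(2^{2c_0C^2s}+2^{O(s/k)}\big).$$

For small $c_0$ and large fixed $d$, this contradicts (H). ∎

## 8. Computational considerations

The methods have not been implemented. The constant in subroutine (B) grows quickly with $d$, so the exact method is most likely to be useful for four rows. There the main work consists of three-dimensional convex hull computations on geometrically shrinking lists of constraints.

Three gaps remain. We do not improve the exact exponent for odd $d$, the first case being $5\times m$ games. The conditional exponent $c_0d$ of Section 7 matches Theorem 1 only up to a constant factor. Finally, Theorems 3(b) and 4 differ by a logarithm.
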